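# Sharp step-size bounds for relaxed multi-step algorithms with one gradient factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ceng, Latif and Al-Mazrooei proved strong convergence of a multi-step algorithm for common solutions of equilibrium problems, variational inclusions, a system of variational inequalities and fixed point problems. Each of their forward steps is shorter than twice the inverse strong monotonicity constant of its operator. We determine, up to a boundary case, how far this bound can be exceeded. One step may be longer if an explicit sum $\sigma$ formed from the parameters is negative and the iteration is sufficiently under-relaxed; the known theory of conically averaged mappings requires $\sigma<-1$. If one step is longer and $\sigma>0$, or if a second step also reaches the bound, then there is a problem in $\mathbb R^3$ on which the algorithm fails for all control sequences.

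The gain comes from a convergence criterion for relaxed products in which one factor is a gradient step, for instance a projection. For relaxation parameters $0<\theta<3/2$ the criterion is sharp up to boundary cases. For every $\theta>3/2$ it fails, because of an orbit of period three.

**Keywords:** Multi-step algorithm, step size, relaxation, forward-backward method, strong convergence, counterexample.

**2020 MSC:** 47H05, 47H09, 47J25, 65K15.

## 1. Introduction

Many methods for common solutions pass the current point through several simple mappings and then average the result with that point. We ask how long the individual steps may be. We begin with the problems involved.

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $A$ is $\mu$-inverse strongly monotone ($\mu$-ism) if $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$ on its domain.

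**Equilibrium Problems and Variational Inclusions.**

For $1\le i\le M$, let $\Theta_i:C\times C\to\mathbb R$, let $\varphi_i$ be proper, convex and lower semicontinuous on $C$, and let $A_i:H\to H$ be $\mu_i$-ism. One seeks $x\in C$ with
$$\Theta_i(x,y)+\varphi_i(y)-\varphi_i(x)+\langle A_ix,y-x\rangle\ge0\quad\text{for all }y\in C.\tag{1.1}$$
For $M<i\le M+N$, let $R_i$ be maximal monotone with domain $C$, and let $A_i:C\to H$ be $\mu_i$-ism. One seeks $x\in C$ with
$$0\in A_ix+R_ix.\tag{1.2}$$

**Variational Inequalities and Fixed Points.**

For $j=1,2$, let $F_j:C\to H$ be $\zeta_j$-ism and let $\nu_j>0$. The general system of variational inequalities of [6] is equivalent to
$$x=Gx,\qquad G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2).\tag{1.3}$$
Let $T_1,T_2,\dots$ be nonexpansive self-mappings of $C$. We write $\Omega$ for the set of their common fixed points that solve all of (1.1)–(1.3), and we assume $\Omega\ne\emptyset$.

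Let $V$ be bounded and linear with $\langle Vx,x\rangle\ge\bar\gamma\|x\|^2$. Let $f:H\to H$ be $l$-Lipschitz with $0\le\gamma l<\bar\gamma$. The aim is to find $x^*\in\Omega$ with
$$\langle(V-\gamma f)x^*,x-x^*\rangle\ge0\quad\text{for all }x\in\Omega.\tag{1.4}$$

**Problem to be considered.**

Ceng, Latif and Al-Mazrooei [5] solve (1.4) by the scheme recalled in Algorithm 3.1. It makes $M+N+2$ forward-backward steps, applies a $W$-mapping with first weight $\lambda_1\in(0,1)$, and keeps a fraction $\beta_n$ of the current point. Let $t_1,\dots,t_{M+N+2}$ be the step sizes, each divided by the ism constant of its operator. The proof in [5] needs every $t_i<2$.

**Problem 1.1.** For which step sizes with $\max_it_i>2$ can $\{\beta_n\}$ be chosen so that the algorithm solves every instance of (1.4)?

The answer depends on
$$\sigma=\frac{\lambda_1}{1-\lambda_1}+\sum_{i=1}^{M+N+2}\frac2{2-t_i}.\tag{1.5}$$

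The closest earlier results are the composition theorems of Bartz, Dao and Phan [2, Theorem 2.7] and of Giselsson and Moursi [9, Theorem 4.7]. With one $t_i>2$, the others below $2$, and $\beta_n\equiv\beta$, they show that the relaxed product is averaged when $\sigma<-1/\beta$. For a single forward-backward step with normalized size $t$ and relaxation $\theta=1-\beta$, they give the range $\theta<2-t/2$, so that $t<4$.

More is known for a single step with extra structure. If both operators have convex potentials, the step may be arbitrarily long, in continuous time [1, 4] and for $\theta\le1$ with $\theta t<2$ [13]. If the forward operator has a quadratic potential and $t<1$, every $\theta<2$ is allowed [7].

We show that **one gradient factor, in any position of a product, is enough** to pass the limit of [2, 9]. A projection is such a factor, so this applies to the algorithm of [5] with no new assumption on the data. Our results are as follows.

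- Suppose that one $t_i>2$ and the others are below $2$. If $\sigma<0$, the algorithm converges strongly under the control conditions of [5] whenever $\liminf\beta_n>1/(1-\sigma)$ (Theorem 3.2).
- If instead $\sigma>0$, or if a second $t_i$ is at least $2$, no choice of control sequences works on every instance (Example 3.6). This answers Problem 1.1 except when $\sigma=0$.
- For general products with one gradient factor and $0<\theta<3/2$, we find the region of convergence up to boundary cases (Theorem 3.3 and Example 3.5). The number $3/2$ cannot be increased (Example 3.8).

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. The letters $c$ and $K$ denote positive constants that may change from line to line.

**Lemma 2.1** ([3]).

(a) *Let $E$ be ism on a closed convex set; for example, $E=I-T$ with $T$ nonexpansive. Then each set $\{x:Ex=e\}$ is closed and convex. If $x_n\rightharpoonup x$ and $Ex_n\to e$, then $Ex=e$.*

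(b) *If $\phi:H\to\mathbb R$ is convex and $\nabla\phi$ is $s$-Lipschitz, then*
$$\tfrac1{2s}\|\nabla\phi(x)-\nabla\phi(y)\|^2\le\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\le\tfrac s2\|x-y\|^2.$$

(c) (Opial) *Let $Z\neq\emptyset$. If $\|x_n-p\|$ converges for each $p\in Z$ and all weak cluster points of $\{x_n\}$ lie in $Z$, then $\{x_n\}$ converges weakly to a point of $Z$.*

**Lemma 2.2** ([15]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n+\delta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, $\limsup b_n\le0$ and $\sum|\delta_n|<\infty$. Then $a_n\to0$.*

We keep the assumptions of [5] on the bifunctions. Each $\Theta_i$ vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. For $x\in H$ and $r>0$, consider
$$\Theta_i(z,y)+\varphi_i(y)-\varphi_i(z)+\tfrac1r\langle y-z,z-x\rangle.$$
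We assume that $C$ is bounded, or that for each $x$ and $r$ there is $y\in C$ making this expression negative for all $z\in C$ outside a bounded set. Then exactly one $z=J_{i,r}x\in C$ makes it nonnegative for all $y\in C$, and $J_{i,r}$ is firmly nonexpansive [5, Proposition 2.13].

For $i>M$, put $J_{i,r}=(I+rR_i)^{-1}$. In both cases the fixed points of
$$Q_{i,r}=J_{i,r}(I-rA_i)$$
are the solutions of the $i$-th problem, and $Q_{i,\mu_i}$ is nonexpansive. The definitions give $J_{i,r}x=J_{i,r'}\big(\frac{r'}rx+(1-\frac{r'}r)J_{i,r}x\big)$. Since $J_{i,r'}$ is nonexpansive, it follows that
$$\|Q_{i,r'}x-Q_{i,r}x\|\le|1-r'/r|\,\|x-Q_{i,r}x\|.\tag{2.1}$$

Let $\lambda_j>0$ with $\sup\lambda_j<1$. The $W$-mappings are $W_n=U_{n,1}$, where $U_{n,n+1}=I$ and $U_{n,j}=\lambda_jT_jU_{n,j+1}+(1-\lambda_j)I$.

**Lemma 2.3** ([14]; see also [5, Section 2]). *The $W_n$ converge, uniformly on bounded sets, to a nonexpansive mapping $W$ with $\operatorname{Fix}W=\bigcap_j\operatorname{Fix}T_j$.*

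We now turn to general products. Fix $m\ge2$, an index $k\le m$, and positive numbers $s_1,\dots,s_m,\theta$. Put
$$\beta=1-\theta,\qquad\kappa_j=\frac2{s_j}-1,\qquad q(\xi)=\sum_j\kappa_j\xi_j^2+\beta\Big(\sum_j\xi_j\Big)^2\quad(\xi\in\mathbb R^m).$$

**Definition 2.4.** *Condition* (Q) holds if $q$ is positive definite on each of the subspaces
$$L_1=\{\xi:\xi_j=0\text{ for }j\ne k\},\qquad L_2=\{\xi:\xi_k=0\},\qquad L_3=\Big\{\xi:\sum_j\xi_j=0\Big\}.$$

This condition is open in $(s_1,\dots,s_m,\theta)$. Inequalities between such quadratic forms extend to vectors $\xi_j\in H$ by taking orthonormal coordinates.

**Lemma 2.5.** *Let $c_1<0<c_2,\dots,c_r$. On the hyperplane $\sum\xi_j=0$, the form $\sum c_j\xi_j^2$ is positive definite if $\sum1/c_j<0$, and takes a negative value if $\sum1/c_j>0$.*

*Proof.* By the Cauchy–Schwarz inequality, its minimum for fixed $\xi_1$ is $\big[c_1+(\sum_{j\ge2}1/c_j)^{-1}\big]\xi_1^2$. □

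Let $E_j$ be $1/s_j$-ism on a closed convex set $C_{j-1}$, with $(I-E_j)C_{j-1}\subset C_j$ for $j<m$. Put
$$S^0=I,\qquad S^j=(I-E_j)S^{j-1},\qquad S=S^m.$$
A firmly nonexpansive mapping is such a factor with $s_j=1$. Fix $p\in\operatorname{Fix}S$ and define
$$y^j(x)=S^jx-S^jp,\qquad g^j(x)=y^{j-1}(x)-y^j(x),\qquad D(x)=\sum_j\|g^j(x)\|^2.$$
Then $y^0(x)=x-p$, $y^m(x)=Sx-p$ and $\sum_jg^j(x)=x-Sx$. Inverse strong monotonicity is the case $\varepsilon=0$ of
$$\|(I-E_j)u-(I-E_j)u'\|^2\le\|u-u'\|^2-(\kappa_j+\varepsilon)\|E_ju-E_ju'\|^2.\tag{2.2}$$
After all $s_j$ are slightly enlarged, (2.2) holds with some $\varepsilon>0$.

**Lemma 2.6.** *Let $q$ be positive definite on $L_3$. Then $\operatorname{Fix}S$ is closed and convex. If $x_n\rightharpoonup x$ and $D(x_n)\to0$, then $Sx=x$.*

*Proof.* If $Sx=x$, then $\sum g^j(x)=0$, and summing (2.2) gives $\sum\kappa_j\|g^j(x)\|^2\le0$. Thus $Sx=x$ if and only if $D(x)=0$. By induction on $j$, the latter means that for every $j$,
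$$x-p+S^{j-1}p\in C_{j-1}\quad\text{and}\quad E_j(x-p+S^{j-1}p)=E_jS^{j-1}p.$$
These conditions define a closed convex set by Lemma 2.1(a). If $x_n\rightharpoonup x$ and $D(x_n)\to0$, then $S^{j-1}x_n\rightharpoonup x-p+S^{j-1}p$ and $E_jS^{j-1}x_n\to E_jS^{j-1}p$. The same lemma shows that $x$ satisfies the conditions. □

From now on, the $k$-th factor is a *gradient factor*: $E_k=\nabla\phi$ is $1/s_k$-ism on $H$, with $\phi$ convex. Put
$$\psi(y)=\phi(S^{k-1}p+y)-\phi(S^{k-1}p)-\langle E_kS^{k-1}p,y\rangle.$$
Then $\nabla\psi(y^{k-1}(x))=g^k(x)$, and
$$0\le\psi(y)\le\min\big\{\tfrac{s_k}2\|y\|^2,\ \langle\nabla\psi(y),y\rangle\big\}.\tag{2.3}$$
For the factors before the $k$-th, put $v(x)=(y^0(x),\dots,y^{k-1}(x))$ and define a quadratic form on $H^k$ by
$$\Pi(v)=\|v^0\|^2-\|v^{k-1}\|^2-\sum_{j<k}\kappa_j\|v^{j-1}-v^j\|^2.$$
Summing (2.2) over $j<k$ gives
$$\Pi(v(x))\ge\varepsilon\sum_{j<k}\|g^j(x)\|^2,\qquad\Pi(v(x)-v(x'))\ge0.\tag{2.4}$$

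The next lemma is our main tool. It replaces $\|x-p\|^2$, which need not decrease, by an equivalent quantity that does.

**Lemma 2.7.** *Let (2.2) hold with $\varepsilon>0$. Let $\kappa\in(-1,1)$ satisfy $\kappa\le\kappa_k$ and*
$$\sum_{j\ne k}\kappa_j\xi_j^2+\kappa\Big(\sum_{j\ne k}\xi_j\Big)^2\ge\varepsilon\sum_{j\ne k}\xi_j^2\quad\text{for all }\xi.\tag{2.5}$$
*Define*
$$\mathcal E(x)=\|x-p\|^2-\sum_{j<k}\kappa_j\|g^j(x)\|^2-2\kappa\,\psi(y^{k-1}(x)).$$

(a) *$c\|x-p\|^2\le\mathcal E(x)\le K\|x-p\|^2$, where $c,K$ depend only on $s_1,\dots,s_m,\kappa,\varepsilon$.*

(b) *If $0<\theta\le1-|\kappa|$ and $x,x'\in C_0$ satisfy $x'=(1-\theta)x+\theta(Sx-\rho)$, then*
$$\mathcal E(x')\le\mathcal E(x)-\theta\big[\varepsilon D(x)+2\langle\rho,Sx-p\rangle-(2+m/\varepsilon)\|\rho\|^2\big].$$

*Proof.* Put $\Psi(y)=\|y\|^2-2\kappa\psi(y)$, so that $\mathcal E(x)=\Psi(y^{k-1}(x))+\Pi(v(x))$. Note that $s_k\le2/(1+\kappa)$.

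(a) By (2.3), $\Psi(y)\ge\frac{1-|\kappa|}2\|y\|^2$. The lower bound follows from (2.4) and $x-p=y^{k-1}+\sum_{j<k}g^j$. The upper bound follows from (2.3), because each $E_j$ is $s_j$-Lipschitz.

(b) Write $v=v(x)$ and $v'=v(x')$, and define $\tilde v$ by $v'=(1-\theta)v+\theta\tilde v$. Then $\tilde v^0=y^m-\rho$, where $y^j$ and $g^j$ are evaluated at $x$. Since $\Pi$ is a quadratic form, (2.4) gives
$$\Pi(v')=(1-\theta)\Pi(v)+\theta\Pi(\tilde v)-\tfrac{1-\theta}\theta\Pi(v'-v)\le\Pi(v)-\theta\varepsilon\sum_{j<k}\|g^j\|^2+\theta\Pi(\tilde v).\tag{2.6}$$

Put $y=y^{k-1}$, $\tilde y=\tilde v^{k-1}$, $g=g^k$ and $d=y-\tilde y$, so that $y^{k-1}(x')=y-\theta d$. Use the convexity of $\psi$ if $\kappa\ge0$, and the upper bound of Lemma 2.1(b) if $\kappa<0$. In both cases,
$$\Psi(y-\theta d)\le\Psi(y)-2\theta\langle y-\kappa g,d\rangle+\frac{1-\kappa}{1-|\kappa|}\,\theta^2\|d\|^2.$$
Since $\theta\le1-|\kappa|$ and $2\langle y,d\rangle=\|y\|^2-\|\tilde y\|^2+\|d\|^2$, we obtain
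$$\Psi(y-\theta d)\le\Psi(y)-\theta\big[\|y\|^2-\|\tilde y\|^2-\kappa\|g\|^2+\kappa\|d-g\|^2\big].\tag{2.7}$$

Put $\hat g^j=g^j$ for $j>k$ and $\hat g^j=\tilde v^{j-1}-\tilde v^j$ for $j<k$. With $w=\sum_{j\ne k}\hat g^j$, we have $d-g=w+\rho$. Passing from $y$ to $y^m$, then to $\tilde v^0$, and then to $\tilde y$, we find
$$\|y\|^2-\|\tilde y\|^2\ge\kappa_k\|g\|^2+\sum_{j\ne k}\kappa_j\|\hat g^j\|^2+\varepsilon\sum_{j\ge k}\|g^j\|^2+2\langle\rho,y^m\rangle-\|\rho\|^2+\Pi(\tilde v).$$
By (2.5),
$$\sum_{j\ne k}\kappa_j\|\hat g^j\|^2+\kappa\|w+\rho\|^2\ge\frac\varepsilon m\|w\|^2-2\|w\|\|\rho\|-\|\rho\|^2\ge-\Big(1+\frac m\varepsilon\Big)\|\rho\|^2.$$
Insert these two estimates into (2.7), use $\kappa\le\kappa_k$, and add (2.6). The terms $\Pi(\tilde v)$ cancel, which gives (b). □

**Remark 2.8.** Suppose (Q) holds with $0\le\beta<1$, and enlarge the $s_j$ slightly, preserving (Q). Then Lemma 2.7 applies with $\kappa=\min\{\beta,\kappa_k\}$ and a small $\varepsilon>0$. Indeed, the left side of (2.5) is the restriction of $q$ to $L_2$ if $\kappa=\beta$, and to $L_3$ if $\kappa=\kappa_k$. Positivity on $L_1$ means $\kappa_k>-\beta$, so $|\kappa|\le\beta$.

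## 3. Algorithm and Convergence Results

The following scheme is that of [5], without its upper bounds on the steps.

**Algorithm 3.1.** Let $x_1\in H$, $\alpha_n,\beta_n\in(0,1)$ and $r_{i,n}>0$. For $n\ge1$, put
$$\begin{cases}S_n=W_n\,G\,Q_{M+N,r_{M+N,n}}\cdots Q_{1,r_{1,n}},\\ x_{n+1}=P_C\big[\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nV)S_nx_n\big].\end{cases}$$

When $r_{i,n}\to r_i$, the normalized steps in (1.5) are $t_i=r_i/\mu_i$ for $i\le M+N$, followed by $\nu_2/\zeta_2$ and $\nu_1/\zeta_1$.

**Theorem 3.2.** *Let the data be as in Sections 1 and 2, and assume:*

(i) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$0<\beta:=\liminf\beta_n\le\limsup\beta_n<1$;*

(iii) *$\sum_n|r_{i,n+1}-r_{i,n}|<\infty$ and $r_i=\lim_nr_{i,n}>0$ for each $i$;*

(iv) *one normalized step $t_*$ exceeds $2$, the others are below $2$, and $\sigma<0$.*

*Assume also one of the following:*

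(a) *$\beta>1/(1-\sigma)$;*

(b) *$(1-\beta)t_*<2$, and the operator of the long step is the restriction of the gradient of a convex function on $H$ with the same ism constant.*

*Then (1.4) has a unique solution $x^*$, and $x_n\to x^*$ strongly.*

*Proof.* The argument has five steps.

**Step 1.** *Condition* (Q) *holds.* The mapping $S_n$ is a product of $m=2(M+N+2)+1$ factors. In the limit, their constants $s_j$ are
$$t_1,\ 1,\ t_2,\ 1,\ \dots,\ t_{M+N+2},\ 1,\ 2\lambda_1.\tag{3.1}$$
For the last one, note that $I-W_n=\lambda_1(I-T_1U_{n,2})$. Exactly one $\kappa_j$ is negative, the others are positive, and $\sum1/\kappa_j=\sigma$. By Lemma 2.5, $q$ is positive definite on $L_3$.

In case (a), let the $k$-th factor be the first projection in $G$. It is a gradient factor, because $I-P_C=\nabla\frac12\operatorname{dist}(\cdot,C)^2$. Since $\kappa_k=1$, positivity on $L_1$ is clear. On $L_2$, regard $-\sum\xi_j$ as one more variable, with coefficient $\beta$. Lemma 2.5 applies because $\sigma-1+1/\beta<0$.

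In case (b), let the $k$-th factor be the long step. Then $\kappa_k+\beta=2/t_*-(1-\beta)>0$ and all other $\kappa_j$ are positive, so (Q) holds again.

Positivity on $L_3$ passes to the four factors of $G$, so $\operatorname{Fix}G$ is closed and convex by Lemma 2.6. Hence so is $\Omega$. The mapping $\Phi=V-\gamma f$ is Lipschitz and strongly monotone. Therefore (1.4) has a unique solution $p=x^*$.

**Step 2.** *The energies vary summably.* Decrease $\beta$ and enlarge the $s_j$ slightly, preserving (Q). By Remark 2.8, there are fixed $\kappa$ and $\varepsilon$ such that, for all large $n$, Lemma 2.7 applies to $S_n$ on $C$ and $\beta_n\ge|\kappa|$. We consider only such $n\ge2$. Let $\mathcal E_n$ be the corresponding energy, and put $\delta_n=\sum_i|r_{i,n+1}-r_{i,n}|$.

If $Q_{i,r}$ receives the input $p+y$, the deviations after its two factors are
$$y-r\big(A_i(p+y)-A_ip\big)\quad\text{and}\quad Q_{i,r}(p+y)-p.$$
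For the values of $r$ that occur, both are uniformly Lipschitz in $y$ and vanish at $y=0$. By (2.1), they change by at most $K|r-r'|\|y\|$ when $r$ is replaced by $r'$. The factors of $G$ do not depend on $n$.

By induction, each $y^j(x)$ with $j<m$ changes by at most $K\delta_n\|x-p\|$ from $n$ to $n+1$. The function $\psi$ is either fixed or $r_{i,n}$ times a fixed function, and $W_n$ does not enter $\mathcal E_n$. Thus $|\mathcal E_{n+1}(x)-\mathcal E_n(x)|\le K\delta_n\|x-p\|^2$, and Lemma 2.7(a) gives
$$\mathcal E_{n+1}(x)\le(1+K\delta_n)\,\mathcal E_n(x)\qquad(x\in C).\tag{3.2}$$

**Step 3.** *The sequence is bounded.* Let $D_n$ be the value of $D$ for $S_n$ at $x_n$. Put
$$\theta_n=1-\beta_n,\qquad d_n=x_n-S_nx_n,\qquad h_n=\Phi x_n-Vd_n,\qquad e_n=1+\|x_n-p\|.$$
Then $\|d_n\|^2\le mD_n$ and $\|h_n\|\le Ke_n$. Moreover, $x_{n+1}=P_C(z_n-\alpha_nh_n)$ with $z_n=x_n-\theta_nd_n\in C$.

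Define $\rho_n$ by $\theta_n\rho_n=z_n-x_{n+1}$. The properties of $P_C$ give
$$\theta_n\|\rho_n\|\le\alpha_n\|h_n\|,\qquad\theta_n\langle\rho_n,x_{n+1}-p\rangle\ge\alpha_n\langle h_n,x_{n+1}-p\rangle.$$
Both $x_n$ and $S_nx_n$ lie within $\|d_n\|+K\alpha_ne_n$ of $x_{n+1}$. Hence
$$\theta_n\langle\rho_n,S_nx_n-p\rangle\ge\alpha_n\langle\Phi x_n,x_n-p\rangle-K\alpha_ne_n(\|d_n\|+\alpha_ne_n).$$
Since $\theta_n$ is bounded away from $0$, Lemma 2.7(b) and Young's inequality yield
$$\mathcal E_n(x_{n+1})\le\mathcal E_n(x_n)-cD_n-2\alpha_n\langle\Phi x_n,x_n-p\rangle+K\alpha_n^2e_n^2.$$

Put $a_n=\mathcal E_n(x_n)$. By strong monotonicity, Lemma 2.7(a) and $\alpha_n\to0$, we have for large $n$
$$\mathcal E_n(x_{n+1})\le(1-c\alpha_n)a_n+\alpha_nb_n,\qquad b_n=2\langle\Phi p,p-x_n\rangle+K\alpha_n-\frac{cD_n}{\alpha_n}.\tag{3.3}$$
Here $b_n\le\frac c2a_n+K'$ for some constant $K'$. With (3.2), this gives $a_{n+1}\le(1+K\delta_n)\max\{a_n,2K'/c\}$. Since $\sum\delta_n<\infty$, the sequences $\{a_n\}$ and $\{x_n\}$ are bounded.

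**Step 4.** *If $D_n\to0$ and $x_n\rightharpoonup x$ along a subsequence, then $x\in\Omega$.* Each of the mappings $Q_{i,r_{i,n}}$, $G$ and $W_n$ fixes $p$. Along the subsequence, each therefore moves its input by $o(1)$, and all these inputs converge weakly to $x$.

By (2.1), the nonexpansive mapping $Q_{i,\mu_i}$ also moves the $i$-th input by $o(1)$. So $x$ solves (1.1) and (1.2), by Lemma 2.1(a). Lemma 2.6, applied to $G$, gives $Gx=x$. Lemmas 2.3 and 2.1(a) give $x\in\bigcap_j\operatorname{Fix}T_j$.

**Step 5.** *Conclusion.* Along any subsequence on which $b_n\ge0$, we have $D_n=O(\alpha_n)$. By Step 4 and (1.4), $\limsup\langle\Phi p,p-x_n\rangle\le0$ along it. Hence $\limsup b_n\le0$. By (3.2), (3.3) and boundedness,
$$a_{n+1}\le(1-c\alpha_n)a_n+\alpha_nb_n+K\delta_n.$$
Lemma 2.2 gives $a_n\to0$, and so $x_n\to p$. □

For the underlying relaxed product we can also allow over-relaxation, that is, $\beta<0$.

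**Theorem 3.3.** *Let $E_j:H\to H$ be $1/s_j$-ism for $1\le j\le m$, and let $E_k$ be the gradient of a convex function. Suppose that $S=(I-E_m)\cdots(I-E_1)$ has a fixed point, that $0<\theta<3/2$, and that* (Q) *holds. Then every sequence*
$$x_{n+1}=(1-\theta)x_n+\theta Sx_n\tag{3.4}$$
*converges weakly to a fixed point of $S$.*

*Proof.* Enlarge the $s_j$ so that (2.2) holds with $\varepsilon>0$ and (Q) persists. By Lemmas 2.6 and 2.1(c), it suffices to show, for each $p\in\operatorname{Fix}S$, that $D(x_n)\to0$ and that $\|x_n-p\|$ converges.

**Case 1: $\theta\le1$.** By Remark 2.8 and Lemma 2.7, $\mathcal E(x_{n+1})\le\mathcal E(x_n)-\theta\varepsilon D(x_n)$. So $\{x_n\}$ is bounded, $D(x_n)\to0$, and $\mathcal E(x_n)$ converges. By (2.3), $\mathcal E(x_n)-\|x_n-p\|^2\to0$.

**Case 2: $\theta=1+b$ with $0<b<1/2$.** Put
$$y_n=y^{k-1}(x_n),\quad g_n=g^k(x_n),\quad z_n=y_n-g_n,\quad u_n=y_n-\tfrac\theta2g_n,\quad v_n=v(x_n).$$
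Let $\tilde v_n=(v_{n+1}+bv_n)/\theta$. Its first entry is $y^m(x_n)$; call its last entry $\tilde y_n$.

As in Lemma 2.7, a chain of $m-1$ increments leads from $z_n$ through $y^m(x_n)$ to $\tilde y_n$. By (2.2) and the positivity of $q$ on $L_2$,
$$\|z_n\|^2-\|\tilde y_n\|^2\ge b\|z_n-\tilde y_n\|^2+\Pi(\tilde v_n)+\varepsilon D_n^+,\qquad D_n^+=\sum_{j>k}\|g^j(x_n)\|^2.$$
Equivalently,
$$\|\theta\tilde y_n-bz_n\|^2\le\|z_n\|^2-\theta\Pi(\tilde v_n)-\theta\varepsilon D_n^+.$$
Now $\theta\tilde y_n-bz_n=z_{n+1}+g_{n+1}+bg_n$, and the squared norm of this vector equals
$$\|z_{n+1}\|^2+2\langle g_{n+1}+bg_n,u_{n+1}\rangle+\tfrac{b\theta}2\|g_{n+1}+g_n\|^2+\tfrac{b(1-b)}2\big(\|g_{n+1}\|^2-\|g_n\|^2\big).$$
With $a_n=\|z_n\|^2+\frac{b(1-b)}2\|g_n\|^2$, we obtain
$$a_{n+1}+2\langle g_{n+1}+bg_n,u_{n+1}\rangle+\theta\Pi(\tilde v_n)+\theta\varepsilon D_n^+\le a_n.\tag{3.5}$$

Write $\Delta z_n=z_n-z_{n-1}$, and similarly for the other sequences. The calculation above used only linear relations and (2.2), so it also applies to these differences. With $a_n'=\|\Delta z_n\|^2+\frac{b(1-b)}2\|\Delta g_n\|^2$, it gives
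$$a'_{n+1}+2\langle\Delta g_{n+1}+b\Delta g_n,\Delta u_{n+1}\rangle+\theta\Pi(\Delta\tilde v_n)\le a'_n.\tag{3.6}$$

We add $(1-2b)$ times (3.5) to $b$ times (3.6). Half the sum of the inner product terms is
$$(1-2b)\big[\langle g_{n+1},u_{n+1}\rangle+b\langle g_n,u_n\rangle\big]+\langle bg_{n+1}-b^2g_n-b^2g_{n-1},\Delta u_{n+1}\rangle.\tag{3.7}$$
Positivity on $L_1$ means $s_k<2/\theta$, so $\langle g_n,u_n\rangle\ge c\|g_n\|^2$. Lemma 2.1(b), with $s=2/\theta$, shows that the quantities
$$\ell_n=\psi(y_n)-\tfrac\theta4\|g_n\|^2,\qquad\Lambda_{i,j}=\ell_i-\ell_j-\langle g_j,u_i-u_j\rangle$$
are nonnegative. The last term of (3.7) equals
$$b(1-2b)(\ell_{n+1}-\ell_n)+b^2(\Lambda_{n+1,n}-\Lambda_{n,n-1})+b\Lambda_{n,n+1}+b^2\Lambda_{n+1,n-1}.$$

For the terms with $\Pi$, we use two identities valid for any quadratic form:
$$\begin{aligned}\theta^2\Pi(\tilde v_n)&=\theta\Pi(v_{n+1})+b\theta\Pi(v_n)-b\Pi(\Delta v_{n+1}),\\ \theta^2\Pi(\Delta\tilde v_n)&=(1-b)\Pi(\Delta v_{n+1})-b(1-b)\Pi(\Delta v_n)+b\Pi(v_{n+1}-v_{n-1}).\end{aligned}$$
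By (2.4), they imply
$$\theta\big[(1-2b)\Pi(\tilde v_n)+b\Pi(\Delta\tilde v_n)\big]\ge b(1-2b)\Pi(v_n)+\tfrac{b^2}\theta\big[\Pi(\Delta v_{n+1})-\Pi(\Delta v_n)\big].$$

Consequently the sum of nonnegative terms
$$\mathcal F_n=(1-2b)a_n+ba_n'+2b(1-2b)\ell_n+2b^2\Lambda_{n,n-1}+\tfrac{b^2}\theta\Pi(\Delta v_n)$$
satisfies
$$\mathcal F_n-\mathcal F_{n+1}\ge(1-2b)\big[b\Pi(v_n)+2b\langle g_n,u_n\rangle+\theta\varepsilon D_n^+\big]\ge cD(x_n).$$
So $\mathcal F_n$ converges, $D(x_n)\to0$, and $\{z_n\}$ is bounded. It follows that $x_n-p-z_n\to0$ and $\Delta x_n\to0$. By (2.3), also $\ell_n\to0$. Thus $\mathcal F_n-(1-2b)\|x_n-p\|^2\to0$, and $\|x_n-p\|$ converges. □

For $m=2$, condition (Q) reads
$$\theta s_1<2,\qquad\theta s_2<2,\qquad\frac1{s_1}+\frac1{s_2}>1.\tag{3.8}$$
A resolvent has $s_2=1$, and the resolvent of a subdifferential is a gradient step for a Moreau envelope [3]. This gives the following result.

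**Corollary 3.4.** *Let $A:H\to H$ be $\mu$-ism, let $R$ be maximal monotone, and suppose that $A+R$ has a zero. Assume that $A$ is the gradient of a convex function, or that $R$ is the subdifferential of a convex function. If $r>0$, $0<\theta<3/2$ and $\theta r<2\mu$, then*
$$x_{n+1}=(1-\theta)x_n+\theta(I+rR)^{-1}(x_n-rAx_n)$$
*converges weakly to a zero of $A+R$.*

We now show that these bounds cannot be improved. We identify $\mathbb R^2$ with $\mathbb C$.

**Example 3.5** (Condition (Q) is sharp). *Let $\theta>0$, and let $q(\xi)<0$ for some $\xi\in L_1\cup L_2\cup L_3$. Then there are linear $1/s_j$-ism mappings $E_j$ on $\mathbb R^2$, with $E_k$ symmetric, for which (3.4) has an unbounded orbit.*

If $\xi\in L_1$, then $\theta s_k>2$. Take $E_k=s_kI$ and all other $E_j=0$.

If $\xi\in L_2$, let $E_j$ be multiplication by $\mathrm i\tau\xi_j/(1+\mathrm i\tau\xi_j/s_j)$, with $\tau>0$ small. Then $E_k=0$ and $\operatorname{Re}E_j=|E_j|^2/s_j$. The number $z=\prod(1-E_j)$ satisfies
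$$|\beta+\theta z|^2=\beta+\theta|z|^2-\beta\theta|1-z|^2=1-\theta q(\xi)\tau^2+O(\tau^3)>1.$$

If $\xi\in L_3$, write $q(\xi)=-m\eta$ with $\eta>0$, and put
$$y^j=\Big(1-\tau^2\sum_{i\le j}(\kappa_i\xi_i^2+\eta)\Big)^{1/2}\exp\Big(\mathrm i\tau\sum_{i\le j}\xi_i\Big),\qquad g^j=y^{j-1}-y^j.$$
Then $y^m=y^0=1$ and $\|g^j\|^2=\tau^2\xi_j^2+O(\tau^3)$. For small $\tau$, therefore,
$$\|y^j\|^2+\kappa_j\|g^j\|^2<\|y^{j-1}\|^2\qquad(1\le j\le m).\tag{3.9}$$
Any chain satisfying (3.9) has $\langle g^j,y^{j-1}\rangle>\|g^j\|^2/s_j$. Hence
$$E_jx=\frac{\langle g^j,x\rangle}{\langle g^j,y^{j-1}\rangle}\,g^j\tag{3.10}$$
is symmetric and positive semidefinite, $\|E_j\|<s_j$, and $(I-E_j)y^{j-1}=y^j$. Since (3.9) is strict, we may first replace $y^m$ by $(1+\delta)y^0$ with a small $\delta>0$. Then the orbit of $y^0$ grows by the factor $1+\theta\delta$ at each step.

**Example 3.6** (Condition (iv) is sharp). *Fix constant steps with some $t_*>2$. Suppose that another normalized step is at least $2$, or that the others are below $2$ and $\sigma>0$. Then there are data in $\mathbb R^3$ with $\Omega\ne\emptyset$, and a point $x_1\notin\Omega$, such that Algorithm 3.1 gives $x_n\equiv x_1$ for all $\{\alpha_n\}$ and $\{\beta_n\}$. All $A_i$ and $F_j$ can be gradients of convex quadratic functions.*

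Take the constants (3.1). There is $\xi\in L_3$ with $q(\xi)<0$. In the first case, put $1$ and $-1$ at the two steps in question and $0$ elsewhere. In the second, use Lemma 2.5.

Example 3.5 gives a closed chain $y^0,\dots,y^m=y^0$ in $\mathbb R^2\times\{0\}$ satisfying (3.9). The difficulty is that one set $C$ must serve all the factors. The two projections in $G$ are the factors $m-3$ and $m-1$.

Let $e=(0,0,1)$. Add $\delta e$ to every $y^j$ except $y^{m-3}$ and $y^{m-1}$, where $0<\delta<\lambda_1$ is small enough that (3.9) persists. Define $g^j$ and $E_j$ from the new chain as in (3.10). For even $j$ we have $s_j=1$. Hence $\langle g^j,y^j\rangle>0$, and $I-E_j=(I+Y_j)^{-1}$ with $Y_j$ symmetric and positive semidefinite.

Put $y^\sharp=(I-E_m/\lambda_1)y^{m-1}$, whose third coordinate is $\delta/\lambda_1$, and let
$$C=\operatorname{conv}\{0,\ y^{m-1},\ e,\ e+y^{m-3},\ y^\sharp,\ y^0,\ y^2,\ \dots,\ y^{m-5}\}.$$
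The first two generators have height $0$, the next two have height $1$, and the rest lie strictly between. We claim that, for large $K$, the normal cones of $C$ satisfy
$$\begin{aligned}Ke&\in N_C(e),&Ke+g^{m-3}&\in N_C(e+y^{m-3}),\\-Ke&\in N_C(0),&-Ke+g^{m-1}&\in N_C(y^{m-1}).\end{aligned}\tag{3.11}$$
It suffices to test against the generators. For those at a different height, the term with $K$ dominates. For the other generator at the same height, the inner product is $0$ or $-\langle g^j,y^j\rangle<0$.

Now choose the data:

- $A_i=E_{2i-1}/r_i$ for $i\le M+N$;
- $\Theta_i=0$ and $\varphi_i(x)=\langle Y_{2i}x,x\rangle/(2r_i)$ for $i\le M$;
- $R_i=Y_{2i}/r_i+N_C$ for $i>M$;
- $\nu_2F_2x=E_{m-4}x-(K+1)e$ and $\nu_1F_1x=E_{m-2}(x-e)+(K+1)e$;
- $T_1=P_C(I-E_m/\lambda_1)$, and $T_j=I$ for $j\ge2$.

The bounds $\|E_j\|<s_j$ give the required ism constants and show that $T_1$ is nonexpansive.

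Since $0$ and $y^{2i}$ lie in $C$, the mapping $Q_{i,r_i}$ fixes $0$ and sends $y^{2i-2}$ to $y^{2i}$. By (3.11), the four factors of $G$ act as follows:
$$0\mapsto(K+1)e\mapsto e\mapsto-Ke\mapsto0,$$
$$y^{m-5}\mapsto y^{m-4}+(K+1)e\mapsto y^{m-3}+e\mapsto y^{m-2}-Ke\mapsto y^{m-1}.$$
Finally, $W_n=(1-\lambda_1)I+\lambda_1T_1$ fixes $0$ and sends $y^{m-1}$ to $y^0$.

Thus $0\in\Omega$ and $S_ny^0=y^0$. If $y^0$ were in $\Omega$, then every $Q_{i,r_i}$ and $G$ would fix it. This would give $y^{m-1}=y^0$, but these points have different heights. So $y^0\notin\Omega$. With $V=I$, $\gamma f\equiv y^0$ and $x_1=y^0$, the algorithm never moves.

**Example 3.7** (Under-relaxation is needed). Assume (iv), with constant steps and $\beta_n\equiv\beta$. Take $C=H$, $V=I$, $f=0$, and $\sup\alpha_n$ small.

If $(1-\beta)t_*>2$, let $H=\mathbb R$, let the long step be $x\mapsto(1-t_*)x$, and let all other factors be the identity. Then $x_{n+1}=[\beta+(1-\beta-\alpha_n)(1-t_*)]x_n$ is unbounded for $x_1\ne0$. So the bound in Theorem 3.2(b) is sharp.

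If $\beta<1/(2-\sigma)$, then $\sigma-2+1/\beta>0$. Lemma 2.5 gives $\xi$ with $q(\xi)<0$ that vanishes at both projections. Use the complex multipliers of Example 3.5 on $H=\mathbb C$. Each backward factor is the resolvent of a skew linear mapping $Z_i$, realized by $R_i=Z_i$ or by $\Theta_i(x,y)=\langle Z_ix,y-x\rangle$ and $\varphi_i=0$. Take $T_1=I-E_m/\lambda_1$ and $T_j=I$ for $j\geq2$. Every nonzero orbit is again unbounded.

**Example 3.8** (The number $3/2$ is sharp). *For every $\theta>3/2$, there are $E_1,E_2$ on $\mathbb R^2$ that vanish at $0$ and satisfy (3.8), with $E_1$ the gradient of a convex function, such that (3.4) has an orbit of period three.*

Put $b=\theta-1$ and $\omega=\exp(2\pi\mathrm i/3)$, and fix $s_1\in(0,2/\theta)$. For $\tau>0$, let $a=\tau/(\tau+\exp(\pi\mathrm i/3))$. Let $\mathcal T$ be the triangle with vertices $a,\omega a,\omega^2a$, and put $E_1=s_1P_{\mathcal T}$. This mapping is $1/s_1$-ism. It is the gradient of the convex function $\frac{s_1}2(\|x\|^2-\operatorname{dist}(x,\mathcal T)^2)$.

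The normal cone of $\mathcal T$ at $a$ consists of the vectors within angle $\pi/3$ of $a$. It contains $1-a=\tau^{-1}\exp(\pi\mathrm i/3)\,a$. Hence $P_{\mathcal T}\omega^n=a\omega^n$.

Let $I-E_2$ be multiplication by
$$J=\frac{\omega+b}{\theta(1-s_1a)}.$$
Then (3.4) sends $\omega^n$ to $\omega^{n+1}$. As $\tau\to0$,
$$|1-\theta E_2|^2=\Big|\omega+(\omega+b)\frac{s_1a}{1-s_1a}\Big|^2=1+s_1\tau(1-2b)+O(\tau^2).$$
Since $b>1/2$, this is below $1$ for small $\tau$. So $E_2$ is $1/s_2$-ism for some $s_2<2/\theta$. Then $1/s_1+1/s_2>\theta>1$, and (3.8) holds.

The same construction applies to the forward-backward method. For $s_1=1$ and $\tau=1/2$,
$$4\theta^2(\operatorname{Re}J-|J|^2)=11b-2b^2-8>0\qquad(7/8\le b<1).$$
Thus $J$ is the resolvent of a monotone linear mapping, and this persists for $s_1$ slightly below $1$. The method can therefore cycle for $15/8\le\theta<2$. In particular, the range $\theta<2$ of [7] does not extend to nonquadratic potentials with a general monotone backward operator.

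**Remark 3.9.** We compare these results with earlier work and note what remains open.

(a) Theorem 3.2 concerns the unchanged algorithm of [5]. It admits a long step and needs no bounded variation of $\{\alpha_n\}$ or $\{\beta_n\}$. For $M=N=1$, as $\lambda_1$ and the other steps tend to $0$, the bound on the largest normalized step is $2$ in [5] and tends to $5/2$ by [2, 9]. The sharp bound tends to $8/3$.

(b) In our notation, the conditions of [2, 9] amount to positivity of $q$ on all of $\mathbb R^m$. Without a gradient factor they are sharp up to boundary cases, since the complex multipliers of Example 3.5 work for any $\xi$ with $q(\xi)<0$. That argument is in the spirit of [11]. With one gradient factor and $\theta<3/2$, only three subspaces need to be tested.

(c) Corollary 3.4 enlarges the range $\theta<2-t/2$ for every normalized step $t>1$ other than $2$. Compared with the fixed-step result of [13], it needs only one potential and allows over-relaxation.

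(d) Adding a potential to a quadratic Lyapunov function is the classical idea of Lur'e and Popov; for gradient projection dynamics it appears in [4]. For a forward step followed by a projection, the correction in Lemma 2.7 is closely related to Fukushima's gap function [8]. The combination of (3.5) and (3.6) is a multiplier of Zames–Falb type [16], as used in optimization in [12]. The use of roots of unity to build cycles follows [10].

(e) We have not settled the boundary cases, in particular $\sigma=0$, or the exact region for $\theta\ge3/2$. For general data in Algorithm 3.1, Theorem 3.2 and Example 3.7 locate the threshold for $\beta$ only between $1/(2-\sigma)$ and $1/(1-\sigma)$.
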